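# The Price of Condorcet's Jury Theorem: A Sharp Threshold for Equitable One-Round Elections with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

When voting is costly, majority rule can elect the candidate whose supporters have lower costs, however few they are. We determine exactly when another rule can prevent this. There are two candidates and $N$ voters with independent private types. Voting costs lie in $[0,1]$ and may be correlated with preferences, and each voter values the outcome at $f(N)$. We allow every one-round rule without payments that treats voters equally, with any finite set of ballots and any randomization. Some such rule elects the majority's candidate with probability tending to one, in every equilibrium and for every type distribution with a strict majority, **if and only if $\liminf f(N)/N\ge 1$**. At and above this threshold, majority rule with a quorum and a fallback lottery succeeds. Below it, no such rule guarantees more than a coin toss. We also find the exact threshold under any quantile bound on costs and any bound on the size of the minority. For linear stakes strictly above the threshold, the optimal error is $\Theta(1/\sqrt{N\log N})$.

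## 1 Introduction

Suppose that each of $N$ voters independently prefers $A$ to $B$ with probability $p>1/2$. If all of them vote, then by Condorcet's Jury Theorem (CJT) $A$ wins with probability tending to one. But a voter who weighs the cost of voting against her chance of changing the outcome will usually stay home (Downs 1957; Palfrey and Rosenthal 1985). The election is then decided by those with the lowest costs, who need not be representative (Taylor and Yildirim 2010).

**Raising the stakes.** One answer is that voters care about the whole population, or overestimate their influence, so that pivotality is multiplied by a *stake* $f(N)$ (Edlin, Gelman and Kaplan 2007; Evren 2012). Meir and Ghalme (2025) study this Altruist model within a general class of pivotality beliefs. Under majority rule, they show that stakes growing faster than $\sqrt N$ can sustain nearly tied equilibria in which the leader wins with probability tending to one. These equilibria are located where the two camps' turnout curves cross. For every subexponential stake there is also, generically, a *trivial* equilibrium, which is decided by the zero-cost voters alone.

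**Changing the rule.** Is this failure due to majority rule, or to costly voting itself? Grüner and Tröger (2019) find welfare-optimal rules for costly voting when the designer knows the type distribution. The point of a jury theorem, however, is that one rule works without such knowledge. We therefore ask: *how large must the stake be for some rule to elect the majority's candidate, for every type distribution and in every equilibrium?*

**Bounding influence.** General bounds give a typical voter pivotality $O(1/\sqrt N)$ (Al-Najjar and Smorodinsky 2000). They are attained near ties, so they cannot exclude stakes much larger than $\sqrt N$. The smaller order $1/N$ is classical for majority rule when one averages over an uncertain vote share (Good and Mayer 1975; Chamberlain and Rothschild 1981). That calculation does not apply to a general rule whose voters know the distribution and adapt to it. For example, a rule could ask voters for forecasts and use them to set a handicap that keeps every election close.

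### Our Contribution

We answer the question for all *equitable* one-round rules with finitely many ballots. This class includes all anonymous rules, as well as systems such as an electoral college with equal districts.

Our main result (Theorem 6) is a sharp threshold, $\liminf f(N)/N\ge\Lambda$. The constant $\Lambda$ is explicit in terms of what the designer knows about costs and about the size of the minority. If she knows only that each camp's costs are stochastically at most a given distribution, then $\Lambda$ is the mean of that distribution. In words:

> The CJT can be guaranteed exactly when one voter's stake covers, asymptotically, the worst-case expected cost of having everybody vote.

The lower bound comes from a paradox of voting that holds for every equitable rule (Section 3). Whatever the ballots, equilibria can be selected so that the gain from voting, averaged over type distributions, is of order at most $f/N$. The matching rule uses ordinary ballots. For linear stakes strictly above the threshold it also has the optimal order of error (Theorem 8).

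| Class of one-round rules | CJT in every equilibrium | Result |
|---|---|---|
| Deterministic, anonymous, monotone, ordinary ballots | Impossible if $f\le e^{o(N)}$ | Prop. 9 |
| Equitable, any finite ballots | Possible iff $\liminf f/N\ge\Lambda$ | Thm. 6 |
| Not necessarily equitable, any finite ballots | Possible iff $f\to\infty$ | Prop. 10 |

## 2 Model

### Issues and Elections

Each voter $i$ privately draws a cost $c_i\in[0,1]$ and a favorite $T_i\in\{A,B\}$. The pairs $(c_i,T_i)$ are i.i.d., and we call their distribution the *issue*. Following Meir and Ghalme, we allow no atoms at positive costs, call voters with $c_i=0$ *core voters*, and use the support functions
$$s_T(c)=\Pr(T_i=T,\ c_i\le c).$$

A *rule* consists of a finite set $M$ of ballots, containing abstention $\bot$ and at least one other ballot, and a function $g:M^N\to[0,1]$ giving the probability that $A$ wins. The set $M$ may grow arbitrarily with $N$. Voters know the issue and choose ballots $m_i$ simultaneously. Voter $i$'s utility is
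$$f\cdot\Pr(T_i\text{ wins})-c_i\cdot\mathbf 1[m_i\ne\bot],\qquad f=f(N)>0 .$$
This is the Altruist model, with pivotality computed exactly under the rule in use.

A rule is *equitable* if it is invariant under a transitive group of permutations of the voters. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed or asymmetric. Equilibria exist, and equitable rules have symmetric ones, by the usual application of Kakutani's theorem to ballot distributions. The *error* of an equilibrium is the probability that the candidate with the smaller $s_T(1)$ wins.

**Definition 1.** A sequence of rules *guarantees the CJT* on a class of issues if, for each issue in the class, the supremum of the error over all equilibria tends to $0$ as $N\to\infty$.

The rules may depend on $N$, on $f$ and on the class, but not on the issue. This requirement is stronger than the local jury theorems of Meir and Ghalme, which concern one sequence of equilibria.

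### What the Designer Knows

Fix a nondecreasing $h:[0,1]\to[0,1]$ and $r\in(0,\frac12]$. Let $\mathcal I(h,r)$ be the class of issues with minority share $\min_T s_T(1)<r$ and
$$s_T(h(u))\ge u\,s_T(1)\qquad\text{for all }u\in[0,1],\ T\in\{A,B\}.$$
Thus $h(u)$ bounds the $u$-quantile of costs in each camp. The class $\mathcal I(1,\frac12)$ consists of all issues with a strict majority. Define
$$\Lambda=\Lambda(h,r)=2\int_0^r h\Big(\frac a{1-r}\Big)\,da .$$
We assume throughout that $\Lambda>0$. Note that $\Lambda(1,r)=2r$ and $\Lambda(h,\frac12)=\int_0^1h$.

Our lower bounds use the following issues and their mirror images. In $I(a,b;\theta',\theta)$, a mass $b$ of voters are core supporters of $B$, and a mass $a$ are core supporters of $A$. The rest support $A$ and have costs uniform on $[\theta',\theta]$.

**Observation 1.** *If $0<a\le b<r$ and $0<\theta'<\theta\le h(\frac a{1-b})$, then $I(a,b;\theta',\theta)\in\mathcal I(h,r)$.*

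*Proof.* The condition for $B$ is immediate. If $u\le\frac a{1-b}$, then $s_A(h(u))\ge a\ge u(1-b)$. For larger $u$ we have $h(u)\ge\theta$, so $s_A(h(u))=1-b$. ∎

### Pivotality

Fix an equitable rule, and let $\Delta$ be the simplex of distributions on $M$. For $x\in\Delta$, let $W(x)$ be the probability that $A$ wins when ballots are i.i.d. from $x$. Let $W_m(x)$ be this probability when one voter casts $m$ instead. By equitability, it does not matter which voter she is. Differentiating the polynomial $W(x)=\sum g(m_1,\dots,m_N)\prod_i x_{m_i}$ gives the Margulis–Russo formula
$$\partial W/\partial x_m=N\,W_m(x).\tag{1}$$

The *pivotalities* of the two camps are
$$\pi_A(x)=\max_mW_m(x)-W_\bot(x),\qquad \pi_B(x)=W_\bot(x)-\min_mW_m(x).$$
A supporter of $T$ strictly prefers to vote if her cost is below $f\pi_T$, and to abstain if it is above.

We refer to a symmetric equilibrium by its ballot distribution $x$. It is *perfect* if there are full-support distributions $x^k\to x$ against which the ballots used by each type in the issue's support remain best replies. In particular, a perfect equilibrium uses no weakly dominated ballots.

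## 3 Trivial Equilibria under Every Equitable Rule

If strategies did not depend on the issue, (1) would bound average pivotality by $1/N$, since $W$ lies in $[0,1]$. But strategies do depend on the issue, and along an arbitrary choice of equilibria $W$ may rise steeply and jump back many times. We need a choice without such jumps.

The two camps act as opposing teams. Team games can have a gap between maxmin and minmax (Schulman and Vazirani 2019), so the minimax theorem does not supply this choice. We use a topological minimax instead.

Let $L_t(\sigma,\tau)$ be jointly $C^1$ on a neighborhood of $J\times\Delta\times\Delta$, where $J$ is a compact interval. A pair $z=(\sigma,\tau)$ is *stationary* for $L_t$ if $\sigma$ is supported on the ballots maximizing $\partial L_t/\partial\sigma_m$ at $z$, and $\tau$ on those minimizing $\partial L_t/\partial\tau_m$ at $z$. It is *perfect* if these support conditions also hold with the derivatives evaluated at each member of some sequence of full-support pairs converging to $z$.

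**Lemma 2 (Selection).** *There is a Lipschitz function $v:J\to\mathbb R$ with*
$$\max_\sigma\min_\tau L_t\le v(t)\le\min_\tau\max_\sigma L_t\qquad(t\in J),$$
*such that for almost every $t$ some perfect stationary pair $z$ of $L_t$ satisfies*
$$L_t(z)=v(t),\qquad \partial_tL_t(z)\le v'(t).$$

The technique behind this lemma is classical. It combines Rabinowitz's (1986) saddle point construction with Struwe's (1988) differentiation of minimax values. The function $v$ is an analogue of the Chaperon–Sikorav–Viterbo graph selector in symplectic topology (Chaperon 1991; Viterbo 1992). Appendix A gives a full proof.

### The Paradox of Voting

Fix cost distribution functions $G_A,G_B$, each having an interval as its support and no atom at a positive cost. Let $I_p$ be the issue with $s_A=pG_A$ and $s_B=(1-p)G_B$. The *surplus* of a symmetric equilibrium is the sum of the two camps' average gains over abstaining:
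$$S(x)=\sum_T\mathbb E_{c\sim G_T}\big(f\pi_T(x)-c\big)^+=\sum_T\int_0^{f\pi_T(x)}G_T(c)\,dc .$$

**Theorem 3.** *For every equitable rule and all $N,f,\varepsilon>0$, the issue $I_p$ has a symmetric equilibrium with $S\le\varepsilon$ for all $p\in[0,1]$ outside a set of measure at most $f/(\varepsilon N)$.*

The fraction of camp $T$ that votes at a positive cost is $G_T(f\pi_T)-G_T(0)$. Since $G_T$ is uniformly continuous on $[0,\infty)$, this fraction tends to $0$ with $S$. So if $f=o(N)$, then under any equitable rules most $p$ admit an equilibrium with vanishing non-core turnout.

*Proof.* Let $Q_T$ be the quantile function of $G_T$, which is continuous, and put $H_T(y)=\int_0^yQ_T$. Write $y_A=1-\sigma_\bot$ and $y_B=1-\tau_\bot$, and set
$$L_p(\sigma,\tau)=W\big(p\sigma+(1-p)\tau\big)-\frac Nf\big[pH_A(y_A)-(1-p)H_B(y_B)\big].$$
By (1), the derivative in $\sigma_m$ is $NpW_m$ for $m\neq\bot$. The derivative in $\sigma_\bot$ is $Np\,(W_\bot+Q_A(y_A)/f)$.

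Take $0<p<1$ and a stationary pair. Then $\sigma$ uses only the best non-abstaining ballots. Their gain $f(W_m-W_\bot)$ is at least $Q_A(y_A)$ if $y_A>0$, and at most $Q_A(y_A)$ if $y_A<1$. The mirror statements hold for $B$. Hence letting the cheapest fraction $y_T$ of each camp vote gives a symmetric equilibrium $x=p\sigma+(1-p)\tau$. At this equilibrium,
$$\partial_pL_p=N\Big(\sum_m\sigma_mW_m-W_\bot\Big)+N\Big(W_\bot-\sum_m\tau_mW_m\Big)-\frac Nf\big[H_A(y_A)+H_B(y_B)\big]=\frac NfS(x).$$

We have $L_p\ge0$ when $\sigma_\bot=1$, and $L_p\le1$ when $\tau_\bot=1$. So the function $v$ of Lemma 2 takes values in $[0,1]$. For almost every $p$, some equilibrium satisfies $0\le S\le\frac fNv'(p)$. Since $\int_0^1v'\le1$, Markov's inequality completes the proof. ∎

This already shows that linear stakes are needed, even without core voters.

**Corollary 4.** *Suppose $\liminf f/N<1/8$. For every sequence of equitable rules there is an issue, with a strict majority and with overall cost distribution uniform on $[0,1]$, that has an equilibrium of error at least $1/2$ for infinitely many $N$.*

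*Proof.* Choose $\zeta\in(0,\frac12)$ with $\liminf f/N<\zeta^2/2$. Apply Theorem 3 with uniform $G_A,G_B$ and $\varepsilon=\zeta^2/2$. For infinitely many $N$, the values of $p$ admitting an equilibrium with $f\pi_A,f\pi_B\le\zeta$ include a set of measure bounded away from $0$. Hence one $p$ admits such an equilibrium for infinitely many $N$.

Now let all voters with cost above $\zeta$ support $A$, or let all of them support $B$. They still abstain, so the equilibrium persists in both issues. The two issues have opposite majorities, so one of them has error at least $1/2$ infinitely often. ∎

### The Pivotality Budget

For the exact constant we vary the issue along a different path. In the *core game* $(a,b)$, each voter is independently a core supporter of $A$ with probability $a$, a core supporter of $B$ with probability $b$, and otherwise is forced to abstain.

**Lemma 5.** *Fix an equitable rule and $b\in(0,\frac12)$. After possibly exchanging the names of the candidates, there is a measurable $\rho\ge0$ with*
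$$\int_0^b\rho(a)\,da\le\frac1{2N}$$
*such that, for almost every $a\in(0,b)$, the core game $(a,b)$ has a perfect symmetric equilibrium with $W\le\frac12$ and $\pi_A\le\rho(a)$.*

*Proof.* Consider the $C^1$ path from $(0,b)$ through $(b,b)$ to $(b,0)$ given by
$$(a_t,b_t)=\begin{cases}(b(1-t^2),\,b),&-1\le t\le0,\\ (b,\,b(1-t^2)),&0\le t\le1.\end{cases}$$
Let $L_t(\sigma,\tau)=W\big(a_t\sigma+b_t\tau+(1-a_t-b_t)e_\bot\big)$, where $e_\bot$ is the point mass on $\bot$. For $|t|<1$, (1) shows that perfect stationary pairs are perfect symmetric equilibria of the core game $(a_t,b_t)$. At such a pair,
$$\partial_tL_t=N(\dot a_t\pi_A-\dot b_t\pi_B)\ge0 .$$
Hence the function $v$ of Lemma 2 is nondecreasing. It takes values in $[0,1]$.

Suppose $v(0)\le\frac12$. For almost every $t<0$, the selected equilibrium has $W=v(t)\le\frac12$ and
$$\pi_A\le\rho(a_t):=\frac{v'(t)}{N\dot a_t}.$$
Changing variables gives $\int_0^b\rho=(v(0)-v(-1))/N\le1/(2N)$.

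If $v(0)>\frac12$, use $t>0$ instead. There $B$ wins with probability $1-v(t)\le\frac12$, and $\pi_B\le v'(t)/(N|\dot b_t|)$. The corresponding integral is $(v(1)-v(0))/N\le1/(2N)$. This is the claim with the names exchanged. ∎

## 4 Jury Theorems for Equitable Rules

**Theorem 6 (Characterization).**

1. *If $\liminf f(N)/N\ge\Lambda(h,r)$, then a sequence of anonymous, neutral, monotone randomized rules with ballots $\{A,B,\bot\}$ guarantees the CJT on $\mathcal I(h,r)$.*
2. *If $\liminf f(N)/N<\Lambda(h,r)$, then for every sequence of equitable rules there is a fixed issue in $\mathcal I(h,r)$ with the following property. For infinitely many $N$, it has a perfect symmetric equilibrium in which only core voters vote and the error is at least $1/2$.*

The best limiting guarantee thus jumps from $1/2$, which a coin toss achieves, to $1$.

### Below the Threshold

*Proof of part 2.* Choose $\lambda$ with $\liminf f/N<\lambda<\Lambda$. The integral
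$$\int_0^bh\Big(\frac a{1-b}\Big)da=(1-b)\int_0^{b/(1-b)}h(u)\,du$$
is continuous in $b$ and equals $\Lambda/2$ at $b=r$. So we can fix $b\in(0,r)$ and $\delta\in(0,1)$ such that $\theta(a):=h(\frac a{1-b})$ satisfies
$$(1-\delta)\int_0^b\theta(a)\,da\ge\frac\lambda2+\delta .$$

Restrict attention to an infinite set of $N$ for which $f\le\lambda N$ and Lemma 5 holds with the same naming of the candidates. Let $\rho_N$ be the function it provides. Let $E_N$ be the set of $a\in(0,b)$, outside the lemma's exceptional null set, for which $f\rho_N(a)<(1-\delta)\theta(a)$. Since $\theta\le1$,
$$\frac\lambda2\ge\int_0^bf\rho_N\ge(1-\delta)\int_{(0,b)\setminus E_N}\theta\ge\frac\lambda2+\delta-|E_N| .$$
Thus $|E_N|\ge\delta$. The points lying in infinitely many $E_N$ therefore form a set of measure at least $\delta$. Fix such a point $a$, and note that $\theta(a)>0$.

The issue $I\big(a,b;(1-\delta)\theta(a),\theta(a)\big)$ belongs to $\mathcal I(h,r)$ by Observation 1. Whenever $a\in E_N$, let its core voters play the equilibrium of Lemma 5, and let everyone else abstain. Every non-core voter supports $A$ and has cost at least $(1-\delta)\theta(a)>f\pi_A$. Abstaining is thus her strict best reply, also against nearby ballot distributions. This is a perfect equilibrium in which $A$ has support $1-b>\frac12$ and wins with probability at most $\frac12$. ∎

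### At and Above the Threshold

Extend $h$ by $h(u)=h(1)$ for $u>1$. For a parameter $\eta\in(0,\frac12)$, put
$$d_j=h\Big(\frac j{(1-r)N}+\eta\Big)+\eta,\qquad C(k)=\sum_{j=0}^{k-1}d_j .$$
Let the *quorum* $K$ be the largest integer $k\le rN$ with $C(k)\le(\frac12-\eta)f$. Write $V_A,V_B$ for the vote counts.

**Definition 2 (Quorum–lottery rule).** If some candidate has at least $K$ votes, the rule $g_0$ follows the majority, breaking ties by a coin toss. Otherwise it elects $A$ with probability
$$\frac12+\frac{C(V_A)-C(V_B)}f\in[\eta,1-\eta].$$
The *quorum–lottery rule* is $g=(1-2^{-N})g_0+2^{-N}\big(\frac12+\frac{V_A-V_B}{2N}\big)$.

The rule $g_0$ is anonymous, neutral and monotone. The last term makes $g$ strictly monotone, so in equilibrium nobody votes against her favorite.

For $h\equiv1$, $r=\frac12$ and $f=N$, the rule is a small perturbation of the following one. A candidate who receives the votes of half of all eligible voters wins. Failing that, a random eligible voter's ballot decides, and a coin is tossed if she abstained.

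Below the quorum, the lottery makes each vote worth slightly more than the cost of the majority camp's marginal voter. Its turnout therefore cannot stall before the quorum, which the minority is too small to reach. To exclude equilibria that straddle the quorum we use the following estimate, proved in Appendix A.

**Lemma 7.** *Let $V$ be a sum of at most $N$ independent Bernoulli variables, let $k$ be an integer, and suppose $\xi:=\min\{\Pr(V\le k),\Pr(V\ge k)\}>0$. For an absolute constant $\kappa>0$,*
$$\Pr(V=k)\ge\kappa\,\xi\min\Big\{1,\sqrt{\log(2/\xi)/N}\Big\}.$$

*Proof of Theorem 6, part 1.* We consider only large $N$.

**The parameters.** Since $h$ is nondecreasing and at most $1$, for $0\le y\le r$ we have
$$\frac{C(\lfloor yN\rfloor)}N\le\int_0^yh\Big(\frac a{1-r}\Big)da+2\eta\le\frac yr\cdot\frac\Lambda2+2\eta .$$
If $\liminf f/N=\Lambda$, take $\eta=N^{-1/8}$. If $\liminf f/N>\Lambda$, take $\eta$ to be a sufficiently small constant. In both cases $K/N\to r$.

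By Lemma 7, the bound $\Pr(V=k)=O(1/(\eta N))$ implies $\xi\le\varepsilon_N$, where
$$\varepsilon_N=\begin{cases}O(N^{-3/8})&\text{if }\eta=N^{-1/8},\\ O(1/\sqrt{N\log N})&\text{if $\eta$ is constant.}\end{cases}\tag{2}$$
In the second case one first gets $\xi=O(N^{-1/2})$ and then substitutes this into the logarithm. In both cases $\varepsilon_N=o(\eta)$.

Fix an issue in $\mathcal I(h,r)$ and any equilibrium. By neutrality we may assume $p:=s_A(1)>1-r\ge r$. Call a probability *negligible* if it is $O(e^{-\sqrt N})$. All estimates below are uniform over equilibria, and all tail bounds follow from Hoeffding's inequality.

Only supporters of $B$ vote for $B$, and $1-p<r$. So $\Pr(V_B\ge K)$ is negligible, and the error is at most $\Pr(V_A<K)$ plus a negligible term. Let $\pi_i$ be the increase in $A$'s winning probability when voter $i$ votes for $A$ rather than abstaining. Let $U_i$ count the other voters' votes for $A$.

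If $f\pi_i>1$ for all $i$, then all supporters of $A$ vote, and $\Pr(V_A<K)$ is negligible. So assume that $\pi_i\le1/f$ for some $i$.

**The count does not straddle the quorum.** If $U_i=K-1$ and $B$ has fewer than $K$ votes, then $i$'s vote raises $g_0$ by at least $\eta$. Her vote never lowers $g$. As $f=\Omega(N)$, it follows that $\Pr(U_i=K-1)=O(1/(\eta N))$. Using (2) and $U_i\le V_A\le U_i+1$, we obtain
$$\min\{\Pr(V_A<K),\ \Pr(V_A\ge K)\}\le\varepsilon_N .\tag{3}$$

**The count does not stall below the quorum.** Suppose that $\Pr(V_A\ge K)\le\varepsilon_N$. Put
$$a=\frac{\mathbb EV_A}N,\qquad u=\min\Big\{1,\ \frac a{1-r}+\frac\eta2\Big\}.$$
For every voter $j$, with probability $1-o(\eta)$, the others give $B$ fewer than $K$ votes and
$$(a-\eta/4)N\le U_j<K .$$
On this event her vote raises $g_0$ by at least $d_{U_j}/f$. This includes the case $U_j=K-1$, because $C(K)\le f/2$. Moreover $d_{U_j}\ge h(u)+\eta$ on this event, since $1-r\ge\frac12$. Therefore
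$$f\pi_j\ge(1-o(\eta))\,(h(u)+\eta)>h(u).$$

So every supporter of $A$ with cost at most $h(u)$ votes, and $a\ge s_A(h(u))\ge pu$. If $u<1$, this gives $a\ge\frac p{1-r}a+\frac{p\eta}2>a$, which is impossible. If $u=1$, then $a\ge p>r$, so $\Pr(V_A<K)$ is negligible, contrary to our supposition.

By (3), we conclude that $\Pr(V_A<K)\le\varepsilon_N$. The error is at most $\varepsilon_N$ plus a negligible term. ∎

### The Rate of Convergence

With compulsory voting, the error in the CJT is exponentially small. Here some error must remain, because it is what makes voting worthwhile.

**Theorem 8.** *Suppose $f=O(N)$ and $\liminf f/N>\Lambda$. On each issue in $\mathcal I(h,r)$, all equilibria of the quorum–lottery rule with a sufficiently small constant $\eta$ have error $O(1/\sqrt{N\log N})$. Conversely, there are two fixed issues in $\mathcal I(h,r)$ such that, for all large $N$, every equitable rule has an equilibrium of error $\Omega(1/\sqrt{N\log N})$ on one of them.*

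*Proof.* The upper bound was just proved. Since $\Lambda>0$, we can fix $a_0\in(0,r)$ with $\theta_0:=h(\frac{a_0}{1-a_0})>0$. Let $I^A=I(a_0,a_0;\theta_0/2,\theta_0)$, and let $I^B$ be its mirror image.

Take a symmetric equilibrium of $I^A$, with error $\varepsilon$, and put $D=\pi_A+\pi_B$. If $fD<\theta_0/2$, then non-core voters abstain whichever candidate they prefer. The same behavior is then an equilibrium of $I^B$, and one of the two errors is at least $\frac12$.

Otherwise we use the standard level-one argument (cf. Talagrand 1996). Let $Y$ indicate that $B$ wins. Let $Z_i$ be $1$ if $i$ is a core supporter of $B$, $-1$ if she is a core supporter of $A$, and $0$ otherwise. Core voters cast their best ballots, so
$$\mathbb E[YZ_i]=a_0D\ge\frac{a_0\theta_0}{2f}.\tag{4}$$
The sum $Z=\sum_iZ_i$ satisfies $\mathbb Ee^{sZ}\le e^{s^2N/2}$. By Jensen's inequality, $e^{s\mathbb E[Z\mid Y=1]}\le e^{s^2N/2}/\varepsilon$. Optimizing over $s>0$ gives $\mathbb E[YZ]\le\varepsilon\sqrt{2N\log(1/\varepsilon)}$. Summing (4) over $i$ now yields
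$$\varepsilon\sqrt{2\log(1/\varepsilon)}\ge\frac{a_0\theta_0\sqrt N}{2f}=\Omega(N^{-1/2}),$$
and hence $\varepsilon=\Omega(1/\sqrt{N\log N})$. ∎

## 5 Classification of Voting Rules

Two elementary facts show what randomization gains and what equal treatment costs. We keep $a_0,\theta_0,I^A,I^B$ from the last proof.

**Deterministic rules.** Quorums and supermajorities without a lottery do not suffice.

**Proposition 9.** *If $f\le e^{o(N)}$, no sequence of deterministic, anonymous, monotone rules with ballots $\{A,B,\bot\}$ guarantees the CJT on $\mathcal I(h,r)$.*

*Proof.* Fix $a_0<b'<b<r$, and put $k=\lfloor b'N\rfloor$. For infinitely many $N$ the same candidate, say $B$, wins at $V_A=V_B=k$. By monotonicity, $B$ wins whenever $V_A\le k\le V_B$.

In $I(a_0,b;\theta_0/2,\theta_0)$, let core voters vote sincerely and let the others abstain. Then $B$ wins with probability $1-e^{-\Omega(N)}$, whatever a single voter does. Thus $f\pi_A\to0$, and this profile is an equilibrium for all large such $N$. ∎

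**Panels.** The designer may instead announce in advance that only a few voters will count. A related idea underlies the assessment voting of Gersbach, Mamageishvili and Tejada (2017).

**Proposition 10.** *Some sequence of rules, not necessarily equitable, guarantees the CJT on $\mathcal I(h,r)$ if and only if $f\to\infty$.*

*Proof.* Suppose $f\to\infty$. Apply the quorum–lottery rule for $\mathcal I(1,\frac12)$ to the first $n=\min\{N,\lfloor f\rfloor\}$ voters, with $\eta=n^{-1/8}$. The proof of Theorem 6 applies, since $n\to\infty$ and $f\ge n$.

Conversely, take any rule and an equilibrium of $I^A$. Let $D_i$ be the range of $A$'s winning probability as voter $i$ varies her ballot. If $fD_i<\theta_0/2$ for all $i$, the equilibrium carries over to $I^B$, and one of the two errors is at least $\frac12$. Otherwise (4) holds for some $i$ with $D_i$ in place of $D$, so the error is at least $a_0\theta_0/(2f)$. Hence the CJT fails if $f$ is bounded along a subsequence. ∎

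## 6 Discussion

Whether the CJT survives the paradox of voting has an exact answer for equitable one-round rules. The $\sqrt N$ threshold of Meir and Ghalme concerns the existence of good equilibria near a tie. Making all equilibria good, without knowing the issue, takes a stake of $\Lambda N$. No finite ballot language lowers this price, even though the voters know the issue and could report it.

The result concerns agreement with the majority, and not welfare. Krishna and Morgan (2015) show that costly majority voting can select the utilitarian outcome when turnout reflects intensity of preference. In our model all voters have the same stake, and the camps differ only in their sizes and costs.

**Future directions.** The lower bound relies on the two camps having exactly opposed interests. With three outcomes this structure is lost, and the threshold is open. We also have not treated infinite ballot sets, procedures in which voters see interim results before deciding to participate, or voters who are themselves uncertain about the issue.

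## Appendix A: Missing Proofs

### Proof of Lemma 2

We first treat polynomial $L$ and ignore perfection. Let $n=|M|$, and let $R$ bound the absolute values of all first derivatives of $L$ on $J\times\Delta^2$.

**Step 1: a minimax value.** Let $X=\{x\in\mathbb R^M:\sum_mx_m=0\}$. Parametrize the interior of $\Delta$ by $\sigma_m(x)=e^{x_m}/\sum_ke^{x_k}$, and put $\beta(x)=\sum_m\log\sigma_m(x)\le0$. For $\varepsilon\in(0,1)$, define on $X^2$
$$F_t(x,y)=L_t(\sigma(x),\sigma(y))+\varepsilon\beta(x)-\varepsilon\beta(y).$$
Writing $\sigma=\sigma(x)$ and $\tau=\sigma(y)$, the gradient has components
$$\begin{aligned}
\partial_{x_m}F_t&=\sigma_m\Big(\partial_{\sigma_m}L_t-\sum_k\sigma_k\partial_{\sigma_k}L_t\Big)+\varepsilon(1-n\sigma_m),\\
\partial_{y_m}F_t&=\tau_m\Big(\partial_{\tau_m}L_t-\sum_k\tau_k\partial_{\tau_k}L_t\Big)-\varepsilon(1-n\tau_m).
\end{aligned}\tag{5}$$
The functions $\nabla F_t$ and $\partial_tF_t$ are bounded and Lipschitz on $X^2$, and $\partial_t^2F_t$ is bounded. By (5), $|\nabla F_t|\ge\varepsilon/2$ outside the compact set
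$$\Big\{(x,y):\ \sigma_m,\tau_m\ge\frac{\varepsilon}{4R+2n\varepsilon}\text{ for all }m\Big\}.\tag{6}$$

Let $\Gamma$ be the set of continuous maps $\gamma=(\gamma_1,\gamma_2):X\to X^2$ with $\sup_x|\gamma(x)-(x,0)|<\infty$. Define
$$v_\varepsilon(t)=\inf_{\gamma\in\Gamma}\ \sup_{x\in X}F_t(\gamma(x)).$$
For every $y_0\in X$, the map $x\mapsto(x,y_0)$ lies in $\Gamma$. For every $\gamma\in\Gamma$ and $x_0\in X$, the bounded continuous map $x\mapsto x-\gamma_1(x)+x_0$ has a fixed point by Brouwer's theorem, so $\gamma_1$ takes the value $x_0$. Since $\beta\le0$, these two facts give
$$\min_\tau L_t(\sigma(x_0),\tau)+\varepsilon\beta(x_0)\le v_\varepsilon(t)\le\max_\sigma L_t(\sigma,\sigma(y_0))-\varepsilon\beta(y_0).\tag{7}$$
In particular $v_\varepsilon$ is finite. It is $R$-Lipschitz because $|\partial_tF_t|\le R$.

**Step 2: a critical point with the right slope.** Fix an interior $t\in J$ at which $v_\varepsilon$ is differentiable. Write $w=v_\varepsilon(t)$ and $w'=v_\varepsilon'(t)$. We claim that some $z\in X^2$ satisfies
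$$\nabla F_t(z)=0,\qquad F_t(z)=w,\qquad\partial_tF_t(z)\le w'.\tag{8}$$

Suppose not. By compactness of (6), there is $\delta>0$ such that $|\nabla F_t|\ge\delta$ throughout the region
$$\mathcal R=\{z:\ |F_t(z)-w|\le\delta,\ \ \partial_tF_t(z)\le w'+3\delta\}.$$
Let $\psi$ be the time-$\ell$ map of the flow $\dot z=-\nabla F_t(z)$. Choose $\ell>0$ so small that $\partial_tF_t$ changes by at most $\delta$ along any trajectory of duration $\ell$. The map $\psi$ is continuous and moves points a bounded distance, so $\psi\circ\gamma\in\Gamma$ whenever $\gamma\in\Gamma$.

For small $s>0$, choose $\gamma\in\Gamma$ with $\sup F_{t+s}\circ\gamma\le w+(w'+\delta)s$. Every $z$ in its image has $F_t(z)\le w+(2R+\delta)s$. Suppose that such a $z$ has $F_t(\psi(z))\ge w-s^2$. Then $F_t(z)\ge w-s^2$ as well, and Taylor's formula gives
$$\partial_tF_t(z)\le\frac{F_{t+s}(z)-F_t(z)}s+O(s)\le w'+\delta+O(s),$$
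uniformly in $z$. For small $s$, the whole trajectory from $z$ to $\psi(z)$ therefore lies in $\mathcal R$. Hence
$$F_t(\psi(z))\le w+(2R+\delta)s-\delta^2\ell<w-s^2,$$
so no such $z$ exists. Thus $\sup F_t\circ\psi\circ\gamma\le w-s^2$, contradicting the definition of $w$. This proves (8).

**Step 3: passing to the limit.** A critical point lies in (6), so there $|F_t-L_t|$ tends to $0$ with $\varepsilon$, uniformly. By (5), a critical point also satisfies, for every $m$,
$$\partial_{\sigma_m}L_t\le\sum_k\sigma_k\partial_{\sigma_k}L_t+n\varepsilon,\qquad \partial_{\tau_m}L_t\ge\sum_k\tau_k\partial_{\tau_k}L_t-n\varepsilon.\tag{9}$$
With $\varepsilon=0$, these inequalities are equivalent to stationarity.

By (7) and the Arzelà–Ascoli theorem, there are $\varepsilon_j\to0$ for which $v_{\varepsilon_j}$ converges uniformly to an $R$-Lipschitz function $v$. Taking limits in (7), and using the density of the interior of $\Delta$, gives the required bounds on $v$.

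On every subinterval of $J$, Fatou's lemma gives
$$\int\liminf_jv'_{\varepsilon_j}\le\lim_j\int v'_{\varepsilon_j}=\int v' .$$
Hence $\liminf_jv'_{\varepsilon_j}(t)\le v'(t)$ for almost every $t$. For such a $t$, pass to a subsequence that realizes the lower limit and along which the pairs $(\sigma,\tau)$ given by (8) converge in $\Delta^2$. By (8) and (9), the limit $z$ is stationary, with $L_t(z)=v(t)$ and $\partial_tL_t(z)\le v'(t)$.

**Step 4: general $L$, and perfection.** Suppose that functions $L^j$ converge to $L$ in $C^1$, and that each satisfies the conclusion just proved, with a common Lipschitz constant. The Arzelà–Ascoli and Fatou argument of Step 3 then gives the conclusion for $L$. Moreover, the selected pair is a subsequential limit of stationary pairs of $L^j_t$. Polynomial approximation therefore extends the conclusion to every $C^1$ function $L$, with Lipschitz constant bounded in terms of its first derivatives.

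Finally, let $\nu$ be the uniform distribution on $M$, and apply the same limiting argument to
$$L^j_t(\sigma,\tau)=L_t\Big(\big(1-\tfrac1j\big)\sigma+\tfrac1j\nu,\ \big(1-\tfrac1j\big)\tau+\tfrac1j\nu\Big).$$
A ballot with positive weight in the limit pair has positive weight in the stationary pairs of $L_t^j$, for all large $j$ in the subsequence. It therefore optimizes the relevant derivative of $L_t$ at the corresponding full-support pairs. So the limit pair is perfect. ∎

### Proof of Lemma 7

Exchanging successes and failures if necessary, assume that $\xi=P(k)$, where $P(j)=\Pr(V\le j)$. If $\xi>\frac34$, then $\Pr(V=k)\ge2\xi-1>\frac12$. So let $\xi\le\frac34$.

The mass function of $V$ is log-concave, by Newton's inequalities. Hence $\Pr(V=j)/P(j)$ is nonincreasing where $P(j)>0$. Writing $q=\Pr(V=k)/\xi$, we get
$$\xi\ge(1-q)^\ell P(k+\ell)\qquad\text{for all integers }\ell\ge1.$$

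Hoeffding's inequality gives $k\ge\mathbb EV-\sqrt{N\log(1/\xi)/2}$, and also $\Pr(V\le\mathbb EV+\sqrt N)\ge1-e^{-2}>0.86$. So $P(k+\ell)>0.86$ for
$$\ell=\Big\lceil\sqrt{N\log(1/\xi)/2}+\sqrt N\,\Big\rceil\le3\sqrt{N\log(2/\xi)} .$$
Consequently $1-q\le e^{-y}$, where $y=\log(0.86/\xi)/\ell$. Since $\xi\le\frac34$, $y$ is at least an absolute constant times $\sqrt{\log(2/\xi)/N}$. The claim follows from $q\ge1-e^{-y}\ge\frac12\min\{1,y\}$. ∎
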